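# Polynomial Solvability of Trust-Region Subproblems with Few Pairwise Crossing Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem

$$\begin{array}{lll} \min & x^TQx+c^Tx & \\ \text{s.t.} & \|x\|\le 1, & \\ & \|x-\mu_h\|\le r_h, & h\in S,\\ & \|x-\mu_h\|\ge r_h, & h\in K,\\ & x\in P, & \end{array}$$

with $Q$ arbitrary and $P\subseteq\mathbb R^n$ a polyhedron. Let $m$ count all constraints other than the unit ball. Let $\omega$ be the largest number of them whose boundaries meet *pairwise* within the unit ball.

We prove that when all $m$ constraints are linear, at most $3^{\omega+o(\omega)}m^2$ faces of $P$ meet the unit ball, whatever the dimension. The obvious bound is of order $m^\omega$, and both the base $3$ and the exponent $2$ are best possible. The same bound holds for the number of subfamilies with a common point among $m$ Euclidean balls, no $\omega+1$ of which pairwise intersect. As a consequence, for rational data and with no restriction on $|S|$, $|K|$ or $P$, the problem can be solved exactly in time $2^{O(\omega)}$ times a fixed polynomial. Under the Exponential Time Hypothesis, $2^{O(\omega)}$ cannot be improved to $2^{o(\omega)}$.

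## 1 Introduction

In the trust-region subproblem, a quadratic function, convex or not, is minimized over the unit ball $B\subseteq \mathbb R^n$:

$$\min\{f(x)\ :\ x\in B\},\qquad f(x)=x^TQx+c^Tx. \tag{1.1}$$

This problem is polynomially solvable, but it becomes NP-hard when arbitrary linear inequalities are added. Much work has gone into locating the boundary between these two situations.

One line of work limits the *number* of side constraints. Sturm and Zhang [20] treat one linear inequality, Ye and Zhang [22] two parallel ones, and Bienstock [4] any fixed number of quadratic constraints. Another line limits how the constraints *meet*. Burer and Yang [7] give an exact semidefinite formulation for any number of linear inequalities whose hyperplanes do not meet in $B$. Yang, Anstreicher and Burer [21] show how to accommodate non-intersecting holes. For a branch-and-bound method and for recent relaxations, see [3] and [6].

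Our starting point is the work of Bienstock and Michalka [5] on the problem

$$\begin{array}{llll}\mathcal T:& \min & f(x) & \\ &\text{s.t.} & x\in B,\quad x\in P,&\\ && \|x-\mu_h\|\le r_h, & h\in S,\\ && \|x-\mu_h\|\ge r_h, & h\in K,\end{array}$$

where $P$ is given by linear inequalities. We have singled out one ball as the trust region, and we call the remaining $m\ge 1$ constraints, linear or spherical, the *side constraints*.

Let $\mathcal F^*$ be the set of faces of $P$ that meet $B$. It follows from [5] that for fixed $|S|$ and $|K|$, problem $\mathcal T$ can be solved to tolerance $\epsilon$ in time polynomial in $|\mathcal F^*|$, in $\log\epsilon^{-1}$, and in the bit size $L$ of the data.

Unlike the condition of Burer and Yang, the quantity $|\mathcal F^*|$ involves intersections of all orders. We ask how large it can be if one only knows which *pairs* of constraints meet.

**Definition 1.1.** *Two side constraints* **cross** *if both hold with equality at some point of $B$, feasible or not. The* **crossing graph** *has the side constraints as vertices and the crossing pairs as edges. Its clique number is denoted by $\omega$.*

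Thus $\omega=1$ is the non-intersecting case. At most $\omega$ side constraints are tight at any point of $B$, so

$$|\mathcal F^*|\le\sum_{k\le\omega}\binom mk. \tag{1.2}$$

With this estimate, the running time guaranteed by [5] is $m^{O(\omega)}$ times a polynomial. A graph with clique number $\omega$ can have $(m/\omega)^\omega$ cliques, so one might expect (1.2) to be roughly right in high dimension. In fact the exponent of $m$ never exceeds two.

**Theorem 1.** Suppose $S=K=\emptyset$. Then, in every dimension,
$$|\mathcal F^*|\ \le\ 3^{\,\omega+O(\omega^{4/5}\log(\omega+1))}\,m^2 .$$
Conversely, for all $\omega\ge2$ and $m\ge4\omega$ there is such an instance with clique number at most $\omega$ and $|\mathcal F^*|\ge 3^\omega m^2/144$.

Here and below, all implied constants are absolute. A similar estimate holds when spherical constraints are present, and it gives an algorithm.

**Theorem 2.** There is an algorithm that, given an instance of $\mathcal T$ with rational data, either proves it infeasible or finds an exact optimal solution with real algebraic coordinates. It uses $2^{O(\omega)}L^{O(1)}$ bit operations. The sizes of $S$, $K$ and $P$ are unrestricted, and $\omega$ need not be known.

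In particular, $\mathcal T$ is polynomially solvable whenever $\omega=O(\log m)$. To our knowledge this is new even for linear side constraints. The theorem complements the result of [5] and does not contain it, since $\mathcal F^*$ may be small when $\omega$ is large.

Both theorems rest on a purely geometric statement. Consider families of at most $m$ closed Euclidean balls, of any radii and in any dimension, no $\omega+1$ of which pairwise intersect. Let $\Phi(m,\omega)$ be the largest possible number of subfamilies with a common point, the empty subfamily included.

**Theorem 3.** $\Phi(m,\omega)\le 3^{\,\omega+O(\omega^{4/5}\log(\omega+1))}m^2$. If $\omega\ge 2$ and $m\ge 4\omega$, then $\Phi(m,\omega)\ge3^\omega m^2/144$.

Finally, a large clique makes $\mathcal T$ hard regardless of the rest of the crossing graph.

**Theorem 4.** Given any graph $G$ and a clique of $G$ of size $k$, the stable set problem on $k$-vertex graphs reduces, in time polynomial in the size of $G$, to instances of $\mathcal T$ whose crossing graph is exactly $G$. In particular, under the Exponential Time Hypothesis no algorithm solves $\mathcal T$ in time $2^{o(\omega)}L^{O(1)}$.

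Section 2 reviews related geometric results. Section 3 reduces the counting of faces to Theorem 3. Section 4 proves the upper bound in that theorem and then gives the algorithm. Section 5 contains the lower bounds, and the Appendix supplies one algebraic subroutine.

## 2 Background: intersection patterns of balls

The subfamilies with a common point form the *nerve*, or Čech complex, of a family of balls. The bounds on its size that we know of depend on the dimension $n$.

- A packing argument of Miller, Teng, Thurston and Vavasis [17] shows that some ball meets at most $3^n\omega$ others. This bounds the nerve by $2^{O(n\omega)}m$, which is no better than (1.2) once $n\ge\log m$.
- The upper bound theorem of Kalai [13] and Eckhoff [10] concerns subfamilies with more than $n$ members.
- Zarankiewicz-type bounds for intersection hypergraphs, such as those in [8], are also set in fixed dimension.

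The closest dimension-free work is that of Kerber and Sharathkumar [15]. They *approximate* the Čech complex by a complex determined by a low-dimensional skeleton, with a representation of size roughly $m^{1/(2\epsilon)}$. Theorem 3 instead bounds the exact complex, under a hypothesis on its edges.

Several of our ingredients are classical. Lemma 4.1 combines the averaging behind Rankin's bound [19] with Ramsey's theorem. Lemma 4.2 removes a point lying near the center of the others, as is done in [15, Lemma 10]. Lemma 4.3 uses the double counting of Kővári, Sós and Turán [16]. Section 4.4 uses a coreset argument in the spirit of [1], a Gaussian projection as in [14], and a reduction to complements of bipartite graphs, a device used for unit disks in [9]. The enumeration of active sets in Section 4.5 follows [5]. Our contribution is the bound on the number of these sets.

Three examples show why the hypotheses take the form they do. In each, $k$ is fixed and the number of faces meeting the trust region has order $m^k$.

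1. *Bounding the number of hyperplanes through one point is not enough.* Let $P=\{x\in\mathbb R^m: x_i\le k^{-1/2},\ 1\le i\le m\}$. No point of $B$ lies on $k+1$ of the hyperplanes, but any $k$ of them define a face that meets $B$.
2. *Infeasible crossings must be counted.* Let $P\subseteq B$ be a product of $k$ polygons with $m/k\ge4$ sides each. At most $2k$ facets pairwise intersect, but $P$ has $(m/k)^k$ vertices.
3. *The shape of the trust region matters.* Replace $B$ by a product of $k$ disks, and cut $m/k$ disjoint caps from each disk. The clique number is $k$, but $(m/k+1)^k$ faces meet the product.

## 3 Basics

The case $n=1$ of Theorems 1 and 2 is trivial, so assume $n\ge2$. Write the side constraints as $g_i(x)\le0$ for $1\le i\le m$, where

$$g_i(x)=\alpha_i\|x\|^2+a_i^Tx+\beta_i,\qquad \alpha_i\in\{-1,0,1\}.$$

Put $g_0(x)=\|x\|^2-1$, and define

$$Z_i=\{x\in B: g_i(x)=0\},\qquad D_i=\{x\in B:g_i(x)\ge0\}.$$

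A nonempty $Z_i$ is connected, since it is either convex or the intersection of a sphere with a closed half-space.

Call $i$ *dominated* if $Z_i=\emptyset$, or if some $g_j$ is positive on all of $Z_i$. A dominated constraint is never tight at a feasible point. Let $M$ be the set of side constraints that are not dominated.

**Lemma 3.1.** *If $i,j\in M$ do not cross, then $D_i\cap D_j=\emptyset$.*

*Proof.* The function $g_j$ has no zero on the connected set $Z_i$, and $i$ is not dominated. Hence $g_j<0$ on $Z_i$, and likewise $g_i<0$ on $Z_j$. It follows that
$$D_i\cap D_j=\{x\in B: g_i(x)>0,\ g_j(x)>0\}.$$
This set is both open and closed in $B$, and it misses the nonempty set $Z_i$. So it is empty. ∎

Thus no $\omega+1$ of the sets $D_i$, $i\in M$, pairwise intersect. We next convert these sets into balls. Let $\Sigma$ be the unit sphere of $\mathbb R^{n+1}$, with points written as $(y_0,y)$. A *cap* is the subset of $\Sigma$ on which some affine function is nonnegative.

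**Lemma 3.2.** *Consider at most $m$ caps, no $\omega+1$ of which pairwise intersect. At most $2^\omega\Phi(m,\omega)$ subfamilies have a common point. If the caps do not cover $\Sigma$, at most $\Phi(m,\omega)$ do.*

*Proof.* Stereographic projection from an uncovered point maps the nonempty caps to closed balls, which proves the second claim. (Radius zero causes no difficulty, since a small enough increase of all radii creates no new intersections.) In general, fix any point of $\Sigma$, set aside the at most $\omega$ caps that contain it, and apply the second claim to the others. ∎

**Lemma 3.3.** *If $S=K=\emptyset$, then $|\mathcal F^*|\le\Phi(m,\omega)$.*

*Proof.* We may assume $P\cap B\neq\emptyset$. If $P\cap B$ is a single point, at most $\omega$ inequalities are tight there. Then $|\mathcal F^*|\le2^\omega\le\Phi(m,\omega)$, where the last inequality comes from $\omega$ equal balls.

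Otherwise $P$ meets the interior of $B$, so $B$ contains a point $x^0$ of the relative interior of $P$. Let $M'$ consist of the $i\in M$ with $g_i(x^0)<0$. A face in $\mathcal F^*$ is determined by the set $J$ of inequalities in $M'$ that are tight on all of it. The sets $D_i$, $i\in J$, have a common point.

The projection $(y_0,y)\mapsto y$ maps $\Sigma$ onto $B$. The preimages of the sets $D_i$, $i\in M'$, are caps with the same intersection pattern, and they miss the preimages of $x^0$. Lemmas 3.1 and 3.2 now apply. ∎

For general instances, define

$$\mathcal J=\{J\subseteq M\ :\ \text{some }x\in B\text{ has }g_i(x)=0\text{ for all }i\in J\}.$$

**Lemma 3.4.** *$|\mathcal J|\le 4^\omega\,\Phi(m,\omega)^2$.*

*Proof.* The map
$$x\mapsto(y_0,y)=\frac{(1-\|x\|^2,\ 2x)}{1+\|x\|^2}$$
is a bijection from $B$ to the hemisphere $\{y_0\ge0\}$ of $\Sigma$. Under this map,
$$\frac{2g_i(x)}{1+\|x\|^2}=\gamma_iy_0+h_i(y),\qquad \gamma_i=\beta_i-\alpha_i,\quad h_i(y)=a_i^Ty+\alpha_i+\beta_i .$$
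Split $M$ into $M^+=\{i:\gamma_i\ge0\}$ and $M^-=\{i:\gamma_i<0\}$. Define caps
$$C_i=\{\gamma_iy_0+h_i(y)\ge0\}\quad(i\in M^+),\qquad C_i=\{h_i(y)\ge0\}\quad(i\in M^-).$$
In both cases $C_i$ contains the image of $D_i$. We claim that if $i$ and $j$ belong to the same class and $(y_0,y)\in C_i\cap C_j$, then $D_i\cap D_j\neq\emptyset$.

For $M^+$, the point $(|y_0|,y)$ lies in the images of both $D_i$ and $D_j$. For $M^-$, since $n\ge2$, the set $\{h_i\ge0,\ h_j\ge0\}\subseteq\mathbb R^n$ contains a ray starting at $y$. This ray contains a unit vector $y'$, and $(0,y')$ lies in both images.

By Lemma 3.1, each class therefore satisfies the hypothesis of Lemma 3.2. So for $J\in\mathcal J$, each of $J\cap M^+$ and $J\cap M^-$ takes at most $2^\omega\Phi(m,\omega)$ values. ∎

## 4 Main construction

In Sections 4.1–4.4 we fix balls $B_v$, $v\in V$, with centers $p_v$ and radii $r_v>0$. We assume that $|V|=m$ and that no $\omega+1$ of the balls pairwise intersect. A *simplex* is a nonempty set $J\subseteq V$ whose balls have a common point, and $f_k$ is the number of simplices with $k$ members. When we speak of the smallest ball of a set, ties are broken by a fixed order on $V$.

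Since $\Phi$ is nondecreasing in $\omega$, we may assume that $\omega$ exceeds a large absolute constant. The symbol $\Pi$ stands for $\omega^C$, where $C$ is an absolute constant that may change from one occurrence to the next.

We show that $f_k\le\Pi f_{k-1}$ for $k\ge4$ (Section 4.2) and that $f_3\le\Pi m^2$ (Section 4.3). These two facts give the exponent $2$. The base $3$ is obtained in Section 4.4.

### 4.1 Preliminaries.

By the Erdős–Szekeres bound on Ramsey numbers [11],

$$\text{any }(\omega+1)^{s-1}\text{ of the balls include }s\text{ pairwise disjoint ones.} \tag{4.1}$$

For points $y_1,\dots,y_s$ with mean $\bar y$, and any point $z$,

$$\frac1s\sum_a\|y_a-z\|^2=\|\bar y-z\|^2+\frac1{s^2}\sum_{a<b}\|y_a-y_b\|^2 .$$

Consequently, if the $y_a$ are at pairwise distance at least $2\rho$, then

$$\frac1s\sum_a\|y_a-z\|^2\ \ge\ \|\bar y-z\|^2+2\Big(1-\frac1s\Big)\rho^2. \tag{4.2}$$

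In high dimension, arbitrarily many disjoint unit balls can have their centers at distance just above $\sqrt2$ from a given point. The next lemma says that only a few can be significantly closer. Its numerical constants lie just below $\sqrt2-1$ and $2$.

**Lemma 4.1.** *For any point $o$ and any $\rho>0$, each of the following sets has at most $\Pi$ members:*

*(a) $\{v:\ r_v\ge\rho,\ \operatorname{dist}(o,B_v)\le0.413\,\rho\}$;*

*(b) $\{v:\ \rho/3\le r_v\le3\rho,\ \|p_v-o\|^2\le1.9995\,r_v^2\}$.*

*Proof.* (a) Shrink $B_v$ by the factor $\rho/r_v$ about its point nearest to $o$. The result is a ball of radius $\rho$ contained in $B_v$, whose center $q_v$ satisfies

$$\|q_v-o\|\le\rho+\operatorname{dist}(o,B_v). \tag{4.3}$$

If $s$ balls of the set are pairwise disjoint, so are their shrunken copies. Then (4.2) gives $2(1-1/s)\le1.413^2<2$. Hence $s$ is at most an absolute constant, and (4.1) applies.

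(b) Cover $[\rho/3,3\rho]$ by $O(1)$ intervals of the form $[\rho',1.0001\rho']$. Suppose $s$ pairwise disjoint balls of the set have radii in one such interval. Then (4.2) gives $2(1-1/s)\le1.9995\cdot1.0001^2<2$. Again $s=O(1)$, and we apply (4.1) to each interval. ∎

### 4.2 Simplices with at least four members.

**Lemma 4.2.** *For every $k\ge4$ we have $f_k\le\Pi f_{k-1}$, with $\Pi$ independent of $k$.*

*Proof.* Let $J$ be a simplex with $k$ members and common point $x$. It suffices to find $v\in J$ that belongs to a list of at most $\Pi$ indices determined by $J\setminus\{v\}$. Let $B_u$ be the smallest ball of $J$.

Suppose first that $r_v\ge3r_u$ for some $v\in J$. Then $B_u$ is also the smallest ball of $J\setminus\{v\}$, and $\operatorname{dist}(p_u,B_v)\le r_u$. So $v$ lies in the set of Lemma 4.1(a) with $o=p_u$ and $\rho=3r_u$.

Otherwise all radii in $J$ are within a factor $3$ of each other. Let $\bar p$ be the mean of the centers. Then
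$$\sum_{v\in J}\|p_v-\bar p\|^2\le\sum_{v\in J}\|p_v-x\|^2\le\sum_{v\in J}r_v^2,$$
so $\|p_v-\bar p\|\le r_v$ for some $v$. If $o$ is the mean of the other $k-1$ centers, then
$$\|p_v-o\|=\frac k{k-1}\|p_v-\bar p\|\le\frac43r_v .$$
Since $16/9<1.9995$, the index $v$ lies in the set of Lemma 4.1(b), with $\rho$ the smallest radius in $J\setminus\{v\}$. ∎

### 4.3 Simplices with three members.

For $k=3$ the factor $k/(k-1)$ exceeds $\sqrt2$, and the preceding argument fails. We use instead the fact that two or three *disjoint* balls have few common neighbors that overlap all of them deeply.

**Lemma 4.3.** *Let $s\in\{2,3\}$ and $0<t\le1$, let $z$ be a point, and let $A,W\subseteq V$. Join $a\in A$ to $v\in W$ if $1/3\le r_a/r_v\le3$ and*

$$\|p_v-tp_a-z\|^2\le2\Big(1-\frac1s\Big)t^2r_a^2+1.999\,r_v^2. \tag{4.4}$$

*Then the number of joined pairs is at most $\Pi\,(|A|\,|W|^{1-1/s}+|W|)$.*

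*Proof.* Put $\eta=10^{-5}$. Call an $s$-element subset of $A$ *good* if its balls are pairwise disjoint and its radii are within a factor $1+\eta$ of each other.

Fix a good set. Let $\rho$ be its smallest radius, and let $o$ be the mean of its points $tp_a+z$. These points are at pairwise distance at least $2t\rho$. Suppose $v$ is joined to every member of the set. Then $\rho/3\le r_v\le3\rho$. Averaging (4.4) and using (4.2), we get
$$\|p_v-o\|^2\le\tfrac43\big((1+\eta)^2-1\big)\rho^2+1.999\,r_v^2\le(36\eta+1.999)\,r_v^2\le1.9995\,r_v^2 .$$
By Lemma 4.1(b), a good set thus has at most $\Pi$ common neighbors.

Now let $v\in W$ have $d_v$ neighbors. Their radii lie in $[r_v/3,3r_v]$, which is covered by $O(1)$ intervals of ratio $1+\eta$. By (4.1) there is an integer $q\le\Pi$, independent of $v$, such that any $q$ neighbors of $v$ include a good set. If $d_v\ge q$, the number of good sets among the neighbors of $v$ is therefore at least
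$$\binom{d_v}q\Big/\binom{d_v-s}{q-s}=\binom{d_v}s\Big/\binom qs\ge(d_v/q)^s .$$
Counting pairs formed by a good set and a common neighbor gives
$$\sum_{v:\,d_v\ge q}d_v^{\,s}\le\Pi|A|^s.$$
By Hölder's inequality these $d_v$ sum to at most $\Pi|A||W|^{1-1/s}$. The remaining $d_v$ sum to at most $q|W|$. ∎

For $j\in V$ and $s\in\{2,3\}$, define

$$N_s(j)=\Big\{v:\ r_j\le r_v\le3r_j,\ \ \|p_v-p_j\|^2\le2\Big(1-\frac1s\Big)r_j^2+1.999\,r_v^2\Big\}.$$

Let $d_{s,\ell}$ be the $\ell$-th largest of the $m$ numbers $|N_s(j)|$. Apply Lemma 4.3 with $t=1$, $z=0$ and $W=V$, taking for $A$ the $\ell$ indices that attain the largest values. Dividing by $\ell$, we obtain

$$d_{s,\ell}\le\Pi\,\big(m^{1-1/s}+m/\ell\big). \tag{4.5}$$

**Lemma 4.4.** *$f_3\le\Pi m^2$.*

The proof takes the rest of this subsection. Let $\{i,j,k\}$ be a simplex with common point $x$ and smallest ball $B_j$. If one of the other radii is at least $3r_j$, then, as in Lemma 4.2, that ball lies in a list of size $\Pi$ determined by $j$. There are at most $\Pi m^2$ such simplices. So we may assume

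$$r_j\le r_i\le 3r_j,\qquad r_j\le r_k\le3r_j .$$

For $v\in\{i,k\}$, define $\theta_v$ by
$$\|p_v-p_j\|^2=2r_v^2+\theta_vr_j^2 .$$
Choose the labels so that $\theta_i\le\theta_k$, and write $\theta=\theta_k$. Since $r_v^2\le9r_j^2$,

$$\|p_v-p_j\|^2\le(\theta+0.009)\,r_j^2+1.999\,r_v^2,\qquad v\in\{i,k\}. \tag{4.6}$$

For $0\le t\le1$, put $o_t=(1-t)p_j+tp_k$. Then

$$\begin{aligned}\|x-o_t\|^2&=(1-t)\|x-p_j\|^2+t\|x-p_k\|^2-t(1-t)\|p_j-p_k\|^2\\&\le(1-t)(1-\theta t)\,r_j^2+t(2t-1)\,r_k^2 .\end{aligned} \tag{4.7}$$

We distinguish three ranges of $\theta$.

#### 4.3.1 Case where $\theta\ge1.32$.

By (4.7), $\|x-o_{1/2}\|^2\le0.17\,r_j^2<(0.413\,r_j)^2$. As $x\in B_i$, the index $i$ lies in the set of Lemma 4.1(a) with $o=o_{1/2}$ and $\rho=r_j$. This set depends only on $(j,k)$. Hence there are at most $\Pi m^2$ simplices in this case.

#### 4.3.2 Case where $\theta\le0.99$.

By (4.6), both $i$ and $k$ belong to $N_2(j)$. By (4.5), the number of simplices in this case is at most
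$$\sum_{\ell=1}^md_{2,\ell}^{\,2}\le\Pi\sum_{\ell=1}^m\Big(m+\frac{m^2}{\ell^2}\Big)\le\Pi m^2 .$$

#### 4.3.3 Case where $0.99<\theta<1.32$.

Since $1.329<4/3$, inequality (4.6) shows that $i,k\in N_3(j)$. Only a few pairs from $N_3(j)$ can occur, as we now show.

Take $t=9/16$. We have
$$\|p_i-o_t\|^2\le\big(r_i+\|x-o_t\|\big)^2\le\tfrac32r_i^2+3\|x-o_t\|^2.$$
Combining this with (4.7) gives
$$\|p_i-o_t\|^2-t^2r_k^2\le\tfrac32r_i^2+3(1-t)(1-\theta t)\,r_j^2+t(5t-3)\,r_k^2 .$$
Because $\theta>0.99$, we have $3(1-t)(1-\theta t)<0.582$. Also $t(5t-3)=-27/256<-0.105$. Using $r_k\ge r_j$ and then $r_j\le r_i$, we conclude that
$$\|p_i-tp_k-(1-t)p_j\|^2\le t^2r_k^2+1.98\,r_i^2 .$$

So $k$ is joined to $i$ in Lemma 4.3, applied with $s=2$, $z=(1-t)p_j$ and $A=W=N_3(j)$. For each $j$ there are thus at most $\Pi|N_3(j)|^{3/2}$ possible pairs $(k,i)$. By (4.5), the number of simplices in this case is at most
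$$\Pi\sum_{\ell=1}^md_{3,\ell}^{\,3/2}\le\Pi\sum_{\ell=1}^m\Big(m+\frac{m^{3/2}}{\ell^{3/2}}\Big)\le\Pi m^2 .$$

This completes the proof of Lemma 4.4. ∎

### 4.4 The total count.

Lemmas 4.2 and 4.4, with the trivial bounds for $k\le 2$, give

$$f_k\le\Pi^km^2\qquad\text{for all }k\ge1. \tag{4.8}$$

As $f_k=0$ for $k>\omega$, this already shows $\Phi(m,\omega)\le\omega^{O(\omega)}m^2$. To obtain the correct dependence on $\omega$, we use (4.8) only for small $k$. Put $\delta=\omega^{-2/5}$, and define

$$U(o,\rho)=\{v:\ r_v\ge\rho,\ \operatorname{dist}(o,B_v)\le\delta\rho\}.$$

**Lemma 4.5.** *There are $2^{O(\omega^{4/5}\log\omega)}m^2$ sets of the form $U(o,\rho)$ such that every simplex is contained in one of them.*

*Proof.* Let $J$ be a simplex with common point $x$ and smallest ball $B_u$. Put $\rho=r_u$ and start with $o=p_u$. As long as some $v\in J$ has $\operatorname{dist}(o,B_v)>\delta\rho$, replace $o$ by its projection onto $B_v$.

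Since $B_v$ is convex and contains $x$, each step decreases $\|o-x\|^2$ by more than $\delta^2\rho^2$. Initially $\|o-x\|^2\le\rho^2$. So the process stops within $\delta^{-2}$ steps, and then $J\subseteq U(o,\rho)$.

The final pair $(o,\rho)$ is determined by a sequence of at most $T=\lfloor\delta^{-2}\rfloor+1$ indices, and these indices form a simplex. By (4.8), the number of such sequences is at most $T^2(\Pi T)^Tm^2$. ∎

**Lemma 4.6.** *Each set $U=U(o,\rho)$ contains at most $3^\omega\,2^{O(\omega^{4/5}\sqrt{\log\omega})}$ simplices.*

*Proof.* Since $\omega$ is large, $\delta\le0.413$, and Lemma 4.1(a) gives $|U|\le\Pi$. Let $H$ be the graph on $U$ whose edges are the pairs of disjoint balls. Every simplex in $U$ is a stable set of $H$, and no stable set of $H$ has more than $\omega$ members. We show that $H$ is nearly bipartite.

Translate and scale so that $o=0$ and $\rho=1$. Take the points $q_v$ of (4.3), so that $\|q_v\|\le1+\delta$. If $uv$ is an edge of $H$, then $\|q_u-q_v\|>2$. By the triangle inequality and the parallelogram law,

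$$\|q_u\|,\|q_v\|>1-\delta\ge\tfrac12,\qquad\|q_u+q_v\|^2<4(1+\delta)^2-4\le12\delta. \tag{4.9}$$

Let $\xi$ be a standard Gaussian vector, and put $\tau=C\sqrt{\delta\log\omega}$ with $C$ a large constant. By (4.9), each edge $uv$ satisfies
$$\Pr\big(|\xi^T(q_u+q_v)|>2\tau\big)\le2e^{-\tau^2/(6\delta)}.$$
Since $|U|\le\Pi$, we can choose $C$ so that, with probability at least $3/4$,

$$|\xi^T(q_u+q_v)|\le2\tau\quad\text{for every edge }uv. \tag{4.10}$$

Let $X$ be the set of non-isolated vertices $v$ of $H$ with $|\xi^Tq_v|\le\tau$. By (4.9), $\mathbb E|X|\le2\tau|U|$. So by Markov's inequality we can fix $\xi$ such that (4.10) holds and $|X|\le4\tau|U|$.

By (4.10), the numbers $\xi^Tq_u$ and $\xi^Tq_v$ have opposite signs for every edge $uv$ of $H-X$. Hence $H-X$ is bipartite, and so $|U|-|X|\le2\omega$. For large $\omega$ we have $\tau\le1/8$. It follows that $|U|\le4\omega$ and
$$|X|\le16\tau\omega=O\big(\omega^{4/5}\sqrt{\log\omega}\big).$$

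Take a maximum matching of $H-X$. Its edges, together with the unmatched vertices, partition $U\setminus X$. By König's theorem the number of parts equals the stability number of $H-X$, which is at most $\omega$. A stable set meets each part in one of at most three ways. Therefore $H$ has at most $3^\omega2^{|X|}$ stable sets. ∎

Multiplying the bounds in Lemmas 4.5 and 4.6, and adding one for the empty subfamily, proves the upper bound in Theorem 3. The upper bound in Theorem 1 then follows from Lemma 3.3. For an arbitrary instance of $\mathcal T$, Lemma 3.4 yields

$$|\mathcal J|\le2^{O(\omega)}m^4. \tag{4.11}$$

### 4.5 Solving problem $\mathcal T$.

We now prove Theorem 2, returning to the notation of Section 3. For $I\subseteq\{0,\dots,m\}$, let
$$Y_I=\{x\in\mathbb R^n:\ g_i(x)=0\text{ for all }i\in I\}.$$
If $I$ includes a spherical constraint, we can use it to eliminate $\|x\|^2$ from the other equations. Thus a nonempty $Y_I$ is either a rational affine subspace $A$, or a set $\{x\in A:\|x-w\|^2=\kappa\}$ with $w\in A$ and $\kappa>0$ rational.

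In both cases, a point of $Y_I$ nearest to the origin can be found by linear algebra and at most one square root. So in polynomial time we can decide whether $Y_I$ meets $B$, and find a point of $Y_I\cap B$ if it does. We also need the following fact, proved in the Appendix.

**Lemma 4.7.** *The set of critical points of $f$ on $Y_I$ is a union of $O(n)$ connected pieces, on each of which $f$ is constant. In polynomial time one can compute a list of real algebraic points that meets every piece.*

The algorithm is as follows.

1. Compute $M$. Since $Z_i$ is connected, $i$ is dominated exactly when $Z_i=\emptyset$, or some $j$ has $Z_i\cap Z_j=\emptyset$ and $g_j>0$ at one chosen point of $Z_i$.
2. List $\mathcal J$, starting from $\emptyset$ and adding one index at a time in increasing order. Since $\mathcal J$ is closed under taking subsets, this needs at most $m|\mathcal J|$ tests.
3. For each $J\in\mathcal J$, apply Lemma 4.7 to $I=J$ and to $I=J\cup\{0\}$.
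4. Among the listed points that satisfy all constraints of $\mathcal T$, return one of least objective value. If there is none, report infeasibility.

By (4.11), the running time is $2^{O(\omega)}L^{O(1)}$.

For correctness, suppose that $\mathcal T$ is feasible. Its feasible region is compact, so there is an optimal solution. Choose one, $x^*$, whose set $I$ of tight constraints is maximal. Then $I\setminus\{0\}\in\mathcal J$. Moreover $x^*$ is a local minimizer of $f$ on $Y_I$, so it lies in one of the pieces $\Gamma$ of Lemma 4.7.

We claim that every point of $\Gamma$ is feasible. This is clear if $I$ contains all the constraints. Otherwise consider $\max_{i\notin I}g_i$, which is negative at $x^*$. A zero of this function on $\Gamma$ would be an optimal solution with more tight constraints than $x^*$. Since $\Gamma$ is connected, the function is therefore negative on all of $\Gamma$.

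Hence every point of $\Gamma$ is optimal, and Step 3 lists one of them. ∎

## 5 Lower bounds

### 5.1 Polyhedra with many intersecting faces.

Let $\omega\ge2$ and $m\ge4\omega$. Put $k=\omega-2$ and $h=\lfloor m/2\rfloor-k$, so that $h\ge\max\{3,m/4\}$. Let $u_1,\dots,u_h\in\mathbb R^{h-1}$ be unit vectors with pairwise inner products $-1/(h-1)$. Choose $b>0$ and $\eta>0$ with
$$\frac{h-2}{h-1}<2b^2<1,\qquad2b^2+k\eta^2\le1 .$$
Let $P$ be the following product of two simplices and a cube:
$$P=\{(x,x',y):\ u_i^Tx\le b,\ \ u_i^Tx'\le b\ \ (1\le i\le h),\quad |y_l|\le\eta\ \ (1\le l\le k)\}.$$
If $m$ is odd, add one redundant inequality whose hyperplane misses $B$.

Two hyperplanes of the same simplex meet at squared distance $2b^2(h-1)/(h-2)>1$ from the origin, so they do not cross. Opposite facets of the cube are parallel. The clique number is therefore at most $k+2=\omega$.

The points $(bu_i,bu_j,\eta\sigma)$, with $1\le i,j\le h$ and $\sigma\in\{-1,0,1\}^k$, lie in $P\cap B$. They have pairwise different sets of tight inequalities, so they lie in the relative interiors of different faces. Hence
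$$|\mathcal F^*|\ge3^kh^2\ge3^\omega m^2/144 .$$
This completes the proof of Theorem 1 and, by Lemma 3.3, that of Theorem 3. ∎

### 5.2 Hardness for every crossing graph.

We prove Theorem 4. Let $G$ have $m$ vertices, and let $\{1,\dots,k\}$ be the given clique. Put
$$d=2m^2+2m+1,\qquad r=m+\tfrac12,\qquad\eta=\frac1{2m},$$
so that $4r^2=2d-1$.

To each vertex $v$ outside the clique, assign a $0/1$ vector $z_v$ with exactly $d$ ones. Do this so that $z_u^Tz_v=1$ when $u$ and $v$ are adjacent, and $z_u^Tz_v=0$ for all other $u\neq v$. It suffices to use one coordinate for each edge and to pad with private coordinates. Let $y_v\in\mathbb R^k$ have $i$-th entry $r-\eta$ if $v$ is adjacent to $i$, and $r+\eta$ otherwise.

The instance has variables $(y,z)$ and side constraints
$$y_i\ge0\quad(1\le i\le k),\qquad\|(y,z)-(y_v,z_v)\|\ge r\quad(v\text{ outside the clique}).$$
The trust region is a ball about the origin, large enough to contain all the excluded balls in its interior. It can be rescaled to $B$ afterwards.

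The crossing graph is $G$, for the following three reasons.

- The $k$ hyperplanes meet at the origin.
- The sphere of $v$ meets the hyperplane $y_i=0$ exactly when $v$ is adjacent to $i$.
- The squared distance between two centers is at most $2d-2+4\eta^2k\le4r^2$ if the vertices are adjacent, and at least $2d>4r^2$ if they are not.

Take the objective $y^TAy$. If $A$ is copositive, the optimal value is nonnegative. If it is not, some $y\ge0$ has $y^TAy<0$, and scaling $(y,0)$ to the boundary of the trust region gives a feasible point of negative value.

Now let $F$ be a graph on $k$ vertices with adjacency matrix $A_F$. By the Motzkin–Straus theorem [18], the minimum of $y^T(I+A_F)y$ over the standard simplex is the reciprocal of the stability number of $F$. So $F$ has no stable set of size greater than $q$ exactly when
$$A=q(I+A_F)-\mathbf 1\mathbf 1^T$$
is copositive. This is the required reduction.

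Under the Exponential Time Hypothesis, the stable set problem on $k$ vertices has no $2^{o(k)}$ algorithm [12]. Taking $G$ to be the complete graph on $k$ vertices gives the last assertion of the theorem. ∎

## A Appendix – proofs

### A.1 Critical points on subspaces and spheres.

We prove Lemma 4.7 by the usual secular-equation argument, as in [5]. There is nothing to do if $Y_I$ is empty or a single point. Otherwise write $A=\{w+Wz:z\in\mathbb R^d\}$, with $w$ and $W$ rational and $W$ of full column rank. In the spherical case, take $w$ to be the center. Up to an additive constant,
$$f(w+Wz)=z^THz-2b^Tz$$
for a rational symmetric matrix $H$ and a rational vector $b$.

If $Y_I=A$, the critical set is $\{z:Hz=b\}$. When nonempty, it is an affine subspace on which $f$ is constant, and linear algebra gives a point of it.

Otherwise $Y_I$ is given by $z^TRz=\kappa$, where $R=W^TW$ is positive definite and $\kappa>0$. A point of $Y_I$ is critical exactly when

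$$(H-\lambda R)z=b \tag{A.1}$$

for some real $\lambda$. There are two kinds of multipliers.

**(1)** Suppose $\det(H-\lambda R)\neq0$. Then (A.1) has a unique solution $z(\lambda)$. This is a rational function of $\lambda$ that tends to $0$ as $\lambda\to\infty$. After clearing denominators, $z(\lambda)^TRz(\lambda)=\kappa$ is therefore a nontrivial polynomial equation of degree at most $2d$. It yields at most $2d$ critical points, each of which we take as a piece.

**(2)** Suppose $\lambda$ is one of the at most $d$ roots of $\det(H-\lambda R)$, and that (A.1) is solvable. Its solutions form an affine subspace $E$ of positive dimension. The function $z^T(H-\lambda R)z-2b^Tz$ has zero gradient on $E$. Hence $f$ is constant on
$$E'=\{z\in E:z^TRz=\kappa\}.$$
The set $E'$ has at most two points, or else it is connected.

Let $z^0$ minimize $z^TRz$ on $E$, and let $u\neq0$ lie in the kernel of $H-\lambda R$. Then $u^TRz^0=0$. If $(z^0)^TRz^0>\kappa$, the set $E'$ is empty. Otherwise every component of $E'$ contains one of the points
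$$z^0\pm\sigma u,\qquad\sigma^2=\frac{\kappa-(z^0)^TRz^0}{u^TRu}.$$

By Cramer's rule, the coordinates of each listed point are rational expressions of polynomial size in one root $\lambda$ and at most one further square root. Here $\lambda$ is a root of a rational polynomial of degree at most $2d$ and of polynomial bit size. Standard root isolation and sign determination [2] therefore compute these points in polynomial time. The same methods evaluate the signs of the $g_i$ at such a point and compare the values of $f$ at two of them, as Step 4 of the algorithm requires. ∎
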